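# Cantor contact sets and dense point forces for elastic rods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Impenetrability of elastic rods is an infinite intersection of constraints whose multiplier, the contact force, is known to be a measure. We show that this measure and the contact set need have no piecewise structure, even for identical homogeneous rods loaded only through their clamps. For ten inextensible rods with quadratic bending energy in hard frictionless contact, there is a nonempty open set of clamping data for which the minimizer is unique, point forces are dense along whole arcs, and the contact set of one rod has a boundary of positive length. For three such rods, a nonempty open set of data gives infinitely many contact components.

**Key words:** Elastic rod, contact, infinite intersection, free boundary, regularity.

**AMS subject classifications.** 74K10, 74M15, 49N60, 90C34.

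## 1 Introduction

A multiplier rule for infinitely many constraints identifies the space in which the multiplier lies. To solve the resulting equations one needs to know much more about it. We consider this issue for finitely many naturally straight, inextensible, untwisted rods of diameter 1, with centerlines $x_v\in H^2(I\to\mathbb R^3)$, $v\in V$. The positions and tangents at both ends of each rod are prescribed by clamps, and the problem is

$$\text{Minimize: } \mathcal E(x)=\tfrac12\sum_v\int_I|x_v''|^2\qquad\text{subject to: } |x_v'|=1,\quad \varphi_{uv}(s,t)\ge0. \tag{1}$$

Here $\varphi_{uv}(s,t)=\frac12(|x_v(t)-x_u(s)|^2-1)$. The inequality is imposed for all $s,t$ when $u\ne v$, and for $|s-t|\ge\pi/2$ when $u=v$.

Seidman's theory of normal cones to infinite intersections was developed for this constraint [13, Remark 1.5]. Its aim, reached in [13, Theorem 4.3] and applied in [7], was to show that the reaction is a vector measure carried by the contact points. Schuricht and von der Mosel [12] had obtained contact measures by another route. For (1), the first-order condition takes the form

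$$x_u''''-(\Lambda_ux_u')'=\sum_v\int_{t}\big(x_u(s)-x_v(t)\big)\,\mu_{uv}(ds,dt), \tag{2}$$

where $\mu_{uv}(ds,dt)=\mu_{vu}(dt,ds)$ is a nonnegative measure on the contact pairs.

The equilibria computed in, e.g., [4], [5] are far simpler than (2) allows: they have finitely many contact points and arcs, carrying finitely many point forces and a smooth pressure. Since (1) is analytic and has only finitely many parameters, two questions arise:

1. Is the contact set always a finite union of points and arcs?
2. Is the force always smooth outside a finite set, or at least outside a nowhere dense set?

We show that both answers are negative for unique global minimizers and for open sets of clamping data. Thus a genericity assumption cannot restore them. Our minimizers are slightly twisted bundles of nearly parallel rods, and their behavior is governed by the planar cross-section of the bundle.

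**Example 1.1.** Take two points at unit distance. The two rods then touch along one arc, with a point force at each end and no other (Remark 4.3). This is the familiar picture.

**Example 1.2.** Take three points $q_7,q_9,q_0$, labeled to match the next example. Let $|q_7-q_9|=|q_0-q_9|=1$, and let the angle at $q_9$ have cosine $\gamma\in(0,\frac12)$. A point force from one neighbor now pushes the middle rod away from the other. Theorem 4.1 shows that this can break the contact set into infinitely many components.

**Example 1.3.** Take two regular unit pentagons $q_1q_2q_3q_4q_5$ and $q_1q_5q_6q_7q_8$, each listed counterclockwise, on opposite sides of their common side. Attach Example 1.2 with $\gamma=\frac15$ at $q_7$, with the segment $q_7q_9$ pointing directly away from the center of the second pentagon. Point forces now travel around the two pentagons and become dense. Through rod 9 they then open so many gaps that, apart from countably many points, the part of its middle third touching both neighbors is a Cantor set of positive length. This is our main result, Theorem 3.1.

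**Remark 1.4.** The closest earlier work we know is that of van der Heijden, Peletier and Planqué [6]. For a rod wound on a cylinder they found that the force at a lift-off point is repeated once per turn, giving finitely many point forces. Infinitely many contacts occur in optimal control with third-order state constraints [10]. Cantor-type free boundaries occur in the classical obstacle problem for specially chosen $C^\infty$ obstacles [11], whereas (1) contains no function that could be so chosen. Our density argument uses two contractions whose images cover an interval, a device from iterated function systems [8] and blenders [2]. We know of no earlier published example of homogeneous rods with infinitely many point forces or contact components. ■

## 2 Setting, notation, hypotheses

Fix any $\ell\ge1$ and let $I=[-3\ell,3\ell]$. The clamping data range over the manifold $(\mathbb R^3\times S^2)^{2|V|}$, of dimension $10|V|$. A configuration is *admissible* if it satisfies the constraints displayed in (1). With $T_u=x_u'$ we use (2) in the integrated form

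$$T_u''=\Lambda_uT_u-N_u,\qquad \Lambda_u=N_u\cdot T_u-|T_u'|^2,\qquad DN_u=\sum_v\int_t\big(x_v(t)-x_u(s)\big)\mu_{uv}(ds,dt), \tag{3}$$

where $N_u$ has bounded variation and $D$ is the distributional derivative.

We need the multiplier rule only for a compact index set, where it is classical ([9, §9.4]; compare [3, §5] and [13]).

**Multiplier rule.** *Let $\mathcal P$ be a compact metric space. Let $\mathcal J$ and $\Phi$ be $C^1$ maps from an open subset of a Banach space to $\mathbb R$ and to $C(\mathcal P)$, and let $X$ locally minimize $\mathcal J$ subject to $\Phi\ge0$. Suppose $\Phi'(X)\xi_*>0$ on the zero set of $\Phi(X)$ for some $\xi_*$. Then there is a finite measure $\mu\ge0$ on that zero set with $\mathcal J'(X)\xi=\int\Phi'(X)\xi\,d\mu$ for all $\xi$.*

We regard $\mathbb R^2$ as the horizontal plane in $\mathbb R^3$. The vertical unit vector is $\hat z$, and $q^\perp$ is $q$ rotated counterclockwise by a right angle.

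**Definition 2.1.** *A cross-section is a family of points $q_v\in\mathbb R^2$ at mutual distances at least 1. An edge from $u$ is a pair $e=(u,v)$ with $|q_v-q_u|=1$. We set*

$$\bar e=(v,u),\qquad n_e=q_v-q_u,\qquad \alpha_e=n_e\cdot q_v^\perp,\qquad (Rw)_e=n_e\cdot(w_v-w_u)\quad\text{for } w\in(\mathbb R^2)^V.$$

Thus $R$ is the usual rigidity matrix, with rows indexed by the set $E$ of unoriented edges. The matrix $RR^*$ has diagonal entries 2. Its entry for two edges with a common vertex is the cosine of their angle, and its other entries vanish. Our hypotheses are:

$$\text{No two edges meet at a right angle.} \tag{4}$$

$$\text{In each row of } RR^* \text{ the off-diagonal entries have absolute sum at most } \tfrac32. \tag{5}$$

$$\text{The solution of } RR^*f=(1,\dots,1) \text{ has every } f_e>0. \tag{6}$$

[By (5), $RR^*$ is invertible, $R$ is onto, and $|f_e|\le2$.]

These hold in Example 1.1 with $f=\frac12$ and in Example 1.2 with $f=1/(2+\gamma)$.

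In Example 1.3 the edges are the nine sides of the pentagons together with

$$i=(9,7),\qquad j=(9,0).$$

Except at $q_9$, all angles are $108^\circ$, $126^\circ$ or $144^\circ$. The largest sum in (5) is $2\cos72^\circ+\cos36^\circ<1.43$. Eliminating $f_j=(1-\gamma f_i)/2$ leaves a strictly diagonally dominant system with positive diagonal, nonpositive off-diagonal entries and positive right side. Its solution is therefore positive. Hence (6) holds, with $0<f_i\le2$ and $0<f_j<\frac12$.

We next define an approximate equilibrium. Let $Y(0)=Y'(0)=0$, with $Y''=1$ for $|s|\le2\ell$ and $Y''=e^{2\ell-|s|}$ otherwise. Then

$$Y''''-Y''=-m, \tag{7}$$

where $m$ is Lebesgue measure on $[-2\ell,2\ell]$ plus a unit atom at each end. The function $\Gamma=\frac12s^2-Y$ vanishes for $|s|\le2\ell$ and is positive elsewhere.

Put $\kappa=-R^*f$ and choose $c$ with $(Rc)_e=\frac12\alpha_e^2$. Fix $p,h\in(\mathbb R^2)^V$ with $Rp=0$ and every $p_v\ne0$. For small $\delta>0$ set

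$$X_v^*(s)=q_v+\delta s\,q_v^\perp+\delta^{3/2}p_v\cosh s+\delta^2\big(c_v+\kappa_vY(s)\big)+\delta^{9/4}h_v+P_v(s), \tag{8}$$

where $P_v$ is a cubic polynomial with values in $\mathbb R^2$. A family $X$ near $X^*$ determines unit-speed curves

$$x_v=X_v+Z_v\hat z,\qquad Z_v(s)=z_v-3\ell+\int_{-3\ell}^s\sqrt{1-|X_v'|^2}. \tag{9}$$

The eight coefficients of $P_v$, the number $z_v$, and a further number $\lambda_v$ used below are our $10|V|$ *parameters*. Each ranges over $(-\delta^3,\delta^3)$. All symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$ and are uniform in the parameters.

Finally, write $\langle X,w\rangle=\sum_v\int_I(X_v''\cdot w_v''+X_v'\cdot w_v')$ and $\|w\|^2=\langle w,w\rangle$.

## 3 Main theorem

For an edge $e=(u,v)$, let $K_e$ be the compact set of $s$ at which rod $u$ touches rod $v$, and let $\mu_e$ be the first marginal of $\mu_{uv}$.

**Theorem 3.1.** *Let $\ell\ge1$ and consider ten rods, labeled as in Example 1.3. There is a nonempty open set of clamping data for which (1) has exactly one minimizer. This minimizer satisfies (3) with unique multipliers, and:*

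*(a) For each side $e$ of the two pentagons, $K_e\supset[-\ell,\ell]$ and the atoms of $\mu_e$ are dense in $[-\ell,\ell]$. The centerlines $x_2,x_3,x_4,x_6,x_8$ are of class $C^3$ on no subinterval of $[-\ell,\ell]$.*

*(b) The set $K=K_i\cap K_j\cap[-\ell,\ell]$, where rod 9 touches both its neighbors, is nowhere dense and has measure at least $\ell/3$.*

*(c) The set of $s$ at which rod 0 is in contact has a boundary of measure at least $\ell/3$. In particular it has uncountably many components.*

We first prove three lemmas for any cross-section satisfying (4)–(6).

**Lemma 3.2.** *For each sufficiently small $\delta$ there is a nonempty open set of clamping data for which (1) has a unique minimizer. It is given by (9) with $X=X^*+\delta^2w$, for some parameters and some $w\in H_0^2$ with*

$$\|w\|=o(1),\qquad \|w\|_{W^{3,\infty}}=O(1).$$

*Contact occurs only along edges, at pairs with $|s|\le2\ell+o(1)$ and $t-s=O(\delta)$. Equation (3) holds with*

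$$\Lambda_v=1+O(\delta^2),\qquad \delta^{-2}\mu_e\overset{*}{\rightharpoonup}f_e\,m. \tag{10}$$

PROOF: *Step 1: an auxiliary problem.* Consider $X=X^*+\delta^2w$ with $w\in H_0^2$ and $\|w\|\le1$. Then $Z_v=s+O(\delta^2)$ and $T_v=\hat z+\delta q_v^\perp+O(\delta^{3/2})$, so all distance constraints except those along edges hold strictly. For an edge $e=(u,v)$, the relations $Rp=0$ and $(R\kappa)_e=-1$ give

$$\varphi_{uv}(s,s)=\delta^2\big(\tfrac12\alpha_e^2+\Gamma+(Rw)_e\big)+\delta^{9/4}(Rh)_e+O(\delta^{5/2}).$$

With $\tau=t-s$ we have $x_v(t)-x_v(s)=\tau(\hat z+\delta q_v^\perp+O(\delta^{3/2}))$. Hence

$$\varphi_{uv}(s,t)=\delta^2\big(\Gamma+(Rw)_e\big)(s)+\delta^{9/4}(Rh)_e+\tfrac12(\tau+\delta\alpha_e)^2+O(\delta^{1/2})(\delta^2+\tau^2). \tag{11}$$

Among these $X$ we minimize, subject to admissibility,

$$\mathcal J=\mathcal E(x)-\sum_v(1+\lambda_v)\,\hat z\cdot x_v(3\ell).$$

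[Thus the upper ends may slide vertically and are pulled by dead loads.] By (9), $\mathcal J-\frac12\|X\|^2$ is a smooth function of $X$ whose derivative has norm $O(\delta^3)$. The functions $1,s,\cosh s$ solve $y''''=y''$, so (7) yields, for $\xi\in H_0^2$,

$$\mathcal J'(X)\xi=\delta^2\big(\langle w,\xi\rangle+L(\xi)+O(\delta)\|\xi\|\big),\qquad L(\xi)=\sum_{e\in E}f_e\int(R\xi)_e\,dm. \tag{12}$$

Consequently $\mathcal J(X)-\mathcal J(X^*)=\delta^4\big(\frac12\|w\|^2+L(w)+O(\delta)\big)$.

Choose a smooth $\psi\ge0$, vanishing near the ends of $I$ and equal to 1 for $|s|\le5\ell/2$. Put $\xi_*=(\psi q_v)_v$, so $(R\xi_*)_e=\psi$. By (11), $w=\delta^{1/5}\xi_*$ is admissible. Weak compactness and lower semicontinuity then give a minimizer $w$.

Taking $\tau=-\delta\alpha_e$ in (11) shows that $(Rw)_e\ge-o(1)$ on the support of $m$. By (6), $L(w)\ge-o(1)$. Comparison with $\delta^{1/5}\xi_*$ now gives $\|w\|=o(1)$, so the restriction $\|w\|\le1$ is inactive. The stated location of the contact pairs follows from (11).

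*Step 2: multipliers.* At a contact pair, the derivative of $\varphi_{uv}(s,t)$ in the direction $\xi$ is $(R\xi)_e(s)+O(\delta)\|\xi\|$. The multiplier rule therefore applies with $\xi_*$. Testing it with $\xi_*$ and using (12) shows that $\mu$ has mass $O(\delta^2)$. Testing with general $\xi$ gives the convergence in (10), since $R$ is onto.

The variations of $T_v$ induced by $\xi\in H_0^2$ are exactly the $\zeta\in H_0^1$ with $\zeta\perp T_v$ whose horizontal part has mean zero. Define $N_v$ by the last equation of (3) and

$$N_v(3\ell)=(1+\lambda_v)\hat z+b_v,\qquad b_v\in\mathbb R^2. \tag{13}$$

After an integration by parts, the multiplier rule reads $\int(T_v'\cdot\zeta'-N_v\cdot\zeta)=0$. A suitable choice of $b_v$ removes the condition on the mean. Taking $\zeta=\eta-(\eta\cdot T_v)T_v$ for arbitrary test functions $\eta$ gives (3).

We have $N_v=\hat z+b_v+O(\delta^2)$, so $\Lambda_v=1+b_v\cdot X_v'+O(\delta^2)$ in $L^1$. Testing the horizontal part of (3) against a fixed bump function gives $b_v=O(\delta)$. Then $T_v''=O(\delta)$ in $L^1$, so $T_v'=O(\delta)$ and $\Lambda_v=1+O(\delta^2)$ uniformly.

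It follows that $X_v'''-X_v'$ is a constant plus $O(\delta^2)$. The same is true of $X_v^*$, so $w_v'''$ is a constant plus $O(1)$. That constant is $O(1)$ because $\|w\|\le1$.

*Step 3: global minimality.* Let $y=x+\xi$ be any admissible configuration such that $\xi'=0$ at both ends, $\xi(-3\ell)=0$, and $\xi(3\ell)$ is vertical. Inextensibility gives $2T_v\cdot\xi_v'=-|\xi_v'|^2$. At a contact pair of $x$, write $d=x_v(t)-x_u(s)$ and $\Delta\xi=\xi_v(t)-\xi_u(s)$. Admissibility gives $2d\cdot\Delta\xi\ge-|\Delta\xi|^2$. By (3) and (13),

$$\mathcal J(y)-\mathcal J(x)=\tfrac12\sum_v\int\big(|\xi_v''|^2+\Lambda_v|\xi_v'|^2\big)+\sum_{E}\int d\cdot\Delta\xi\,d\mu\ \ge\ \tfrac12\sum_v\int|\xi_v''|^2. \tag{14}$$

The inequality holds because $\Lambda_v\ge\frac12$, $\|\xi_v\|_\infty^2\le6\ell\int|\xi_v'|^2$, and $\mu$ has mass $O(\delta^2)$. Thus the auxiliary minimizer is unique. It is also the unique minimizer of (1) for its own clamping data.

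*Step 4: openness.* Consider the map from the parameters to these clamping data. Along a convergent sequence of parameters, a subsequence of the minimizers converges in $C^2$ and their measures converge weak-\*. Admissibility, the support condition, (3), (13) and the bounds used in Step 3 pass to the limit. By (14) the limit is the minimizer for the limiting parameters. Hence the map is continuous.

It is also injective. The data determine $P_v$ and $z_v$ directly, and determine $x$ by Step 3. Near $s=3\ell$ the vector $N_v$ is constant, while

$$T_v'=\delta^{3/2}p_v\cosh s+O(\delta^2)\ne0.$$

Two possible values of $N_v$ would differ by a constant vector everywhere parallel to $T_v$, so they agree. By (13) this determines $\lambda_v$. Both spaces have dimension $10|V|$, and invariance of domain shows that the image is open. ■

From now on $x$ is one of these minimizers. By the lemma,

$$T_v=\hat z+\delta q_v^\perp+\delta^{3/2}p_v\sinh s+O(\delta^2)\ \text{ in } W^{2,\infty},\qquad N_v=T_v+O(\delta^{3/2}). \tag{15}$$

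Contact chords are normal to both rods, so $T_v\cdot DN_v=0$. Then (3) shows that $\Lambda_v$ is Lipschitz, with

$$\Lambda_v'=-3T_v'\cdot T_v''=O(\delta^3). \tag{16}$$

By (6) and (10), every point of $[-2\ell,2\ell]$ lies within $o(1)$ of each $K_e$.

Let $e=(u,v)$ and $|s|\le s_1:=3\ell-\delta^{1/2}$. The function $\varphi_{uv}(s,\cdot)$ has second derivative $1+O(\delta^{3/2})$. It therefore has a unique minimum point $\sigma_e(s)$, which by (11) is $s+O(\delta)$ and so is interior. Define

$$d_e=x_v\circ\sigma_e-x_u,\qquad g_e=\tfrac12(|d_e|^2-1)\ge0,\qquad G_e=g_e'''-\Lambda_ug_e'.$$

The contact pairs are exactly the $(s,\sigma_e(s))$ with $s\in K_e=\{g_e=0\}$.

**Lemma 3.3.** *We have*

$$\sigma_e(s)=s-\delta\alpha_e-\delta^{3/2}(n_e\cdot p_v)\sinh s+O(\delta^2)\quad\text{in } C^1. \tag{17}$$

*Moreover $g_e\in C^2$, $G_e$ has bounded variation, and*

$$DG_e=(2+O(\delta))\,\mu_e+\nu_e^+-\nu_e^--\rho_e\,ds,\qquad \rho_e=\delta^2+O(\delta^{5/2}). \tag{18}$$

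*Here $\nu_e^+$ is a sum over the other edges $e'$ from $u$ or $v$ that meet $e$ at an acute angle $\theta$, and $\nu_e^-$ is the corresponding sum for obtuse $\theta$. Each term is $\mu_{e'}$, pulled back by $\sigma_e$ if $e'$ is from $v$, multiplied by a continuous function equal to $|\cos\theta|+O(\delta)$.*

PROOF: Drop the index $e$, evaluate all quantities on rod $v$ at $\sigma(s)$, and put $C=T_u\cdot T_v$. From $d\cdot T_v=0$ and $d'=\sigma'T_v-T_u$ we obtain

$$\sigma'=\frac{C}{1+d\cdot T_v'},\qquad g'=-d\cdot T_u,\qquad g''=1-d\cdot T_u'-\frac{C^2}{1+d\cdot T_v'}.$$

The horizontal part of $d$ is $n_e+O(\delta)$ and its vertical part is $\sigma-s+O(\delta^2)$. Inserting (15) in $d\cdot T_v=0$ and in the formula for $\sigma'$ proves (17).

One more differentiation gives

$$g'''=-d\cdot T_u''+\sigma'^3\,d\cdot T_v''-3\sigma'C'.$$

By (3), this says $G=d\cdot N_u-\sigma'^3\,d\cdot N_v-3\sigma'C'$. Therefore

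$$DG=d\cdot DN_u-\sigma'^3\,d\cdot D(N_v\circ\sigma)-\rho\,ds,$$

$$\rho=d'\cdot(\sigma'^3N_v-N_u)+3\sigma'^2\sigma''\,d\cdot N_v+3(\sigma'C')'.$$

Now $DN_u=\sum d_{e'}\mu_{e'}$, summed over the edges from $u$, and likewise for $v$. The pullback of $\mu_{\bar e}$ is $\mu_e$. This gives the measure terms in (18).

To estimate $\rho$, put $\Theta=T_v\circ\sigma-T_u=\delta n_e^\perp+O(\delta^{3/2})$. By (15), each of $\sigma'-1$, $\sigma''$, $\Theta'$, $\Theta''$ and $d\cdot N_v$ is $O(\delta^{3/2})$. Both $d'$ and $\sigma'^3N_v-N_u$ equal $\Theta+O(\delta^{3/2})$, so the first term of $\rho$ is $\delta^2+O(\delta^{5/2})$. The second is $O(\delta^3)$. The third is $O(\delta^{5/2})$ because $C=1-\frac12|\Theta|^2$. ■

A *gap* of $K_e$ is an open interval disjoint from $K_e$ with both ends in $K_e$. Let $S_u$ be the set of all atoms of the measures $\mu_e$ with $e$ from $u$.

**Lemma 3.4.** *(i) Every gap $(a,b)$ of $K_e$ satisfies*

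$$b-a\le\big(\tfrac32+o(1)\big)\,\delta^{-2}\,\nu_e^+\big((a,b)\big). \tag{19}$$

*(ii) If $K_e\supset[a,b]$ with $a<b$, then $DG_e\le-\frac12\delta^2ds$ holds on no interval $[b,b')$ or $(a',a]$.*

*(iii) Suppose all edges meeting $e=(u,v)$ do so at obtuse angles. Then $K_e$ is an interval with ends $\pm2\ell+o(1)$. Both ends, and all points of $K_e\cap S_u$, are atoms of $\mu_e$. For $s\in K_e$,*

$$s\in S_u\iff\sigma_e(s)\in S_v. \tag{20}$$

PROOF: (i) At both ends of the gap, $g=g'=0$ and $g''\ge0$. With $\beta=(s-a)(b-s)$, integration by parts gives

$$\int_{(a,b)}\beta\,DG=(b-a)\big(g''(a)+g''(b)\big)-\int_a^b(\Lambda_u\beta')'g\ \ge0,$$

since $(\Lambda_u\beta')'<0$ by (10) and (16). As $\mu_e$ vanishes on the gap, (18) gives $\int\beta\rho_e\,ds\le\int\beta\,d\nu_e^+$. Now use $\int\beta\,ds=(b-a)^3/6$ and $\beta\le(b-a)^2/4$.

(ii) We have $G=0$ on $(a,b)$. The stated inequality on $[b,b')$ would therefore give $G<0$ on $(b,b')$. There

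$$g'(s)=\int_b^s(s-r)\,(G+\Lambda_ug')(r)\,dr.$$

Since $\Lambda_u>0$, solving this Volterra equation by iteration gives $g'<0$. Hence $g<0$, which is impossible. The left end is symmetric.

(iii) Here $\nu_e^+=0$, so (i) excludes gaps. If an end of $K_e$ were not an atom, (18) would contradict (ii). In the interior of $K_e$ we have $DG_e=0$, so every atom of $\nu_e^-$ there is an atom of $\mu_e$. Finally, $\sigma_e$ takes atoms of $\mu_e$ to atoms of $\mu_{\bar e}$. Applying these facts to $e$ and to $\bar e$ gives (20). ■

PROOF OF THEOREM 3.1: Take $h=0$. Choose $p_2\perp n_{(1,2)}$ and $p_3\perp n_{(3,4)}$ with

$$n_{(2,3)}\cdot p_2=n_{(2,3)}\cdot p_3=1,$$

and let the other $p_v$ vanish. Then add a common vector so that no $p_v$ is zero. We have $Rp=0$. The counterclockwise sum of $n_e\cdot p_v$ over the sides $e=(u,v)$ is 1 for the first pentagon and 0 for the second. Apply Lemma 3.2 with $\delta$ small.

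The multipliers are unique. Indeed, $x$ determines $\Lambda_v$ near $3\ell$ by Step 4, hence everywhere by (16), and so determines $N_v$. At a vertex with at most two edges, the vectors $d_e$ are independent, so $DN_v$ determines their measures. This accounts for all edges but $(1,5)$, whose measure is then determined by $DN_1$.

*Proof of (a).* Lemma 3.4(iii) applies to all nine sides. Let $H_1,H_2$ be the compositions of the maps $\sigma_e$ counterclockwise around the two pentagons, starting and ending on rod 1. The sum of $\alpha_e$ around either pentagon is twice its area $A$. Thus (17) gives, in $C^1[-5\ell/2,5\ell/2]$,

$$H_1(s)=s-2A\delta-\delta^{3/2}\sinh s+O(\delta^2),\qquad H_2(s)=s-2A\delta+O(\delta^2). \tag{21}$$

Let $J_k$ be the set of $s$ for which all five steps of $H_k$ are contact pairs. As an intersection of five intervals, it is an interval, with ends $\pm2\ell+o(1)$. By (20),

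$$s\in S_1\iff H_k(s)\in S_1\qquad\text{for } s\in J_k. \tag{22}$$

Starting from the right end of $J_2$, one of the five steps begins at an end of its set $K_e$, which is an atom. By (20), the right end of $J_2$ therefore belongs to $S_1$.

By (21) there is a point $b=O(\delta^{1/2})$ with $H_1(b)=H_2(b)$. Call this common value $a$. Then $a<b$, and we set $U=[a,b]$. The increasing map $H_2$ moves every point to the left by about $2A\delta$, and it takes $b$ to $a$. The orbit of the right end of $J_2$ must therefore enter $U$ before leaving $J_2$. Hence $S_1\cap U\ne\emptyset$.

Consider on $U$ the maps

$$F=H_2^{-1}\circ H_1,\qquad \tilde F=H_1\circ H_2^{-1}.$$

They fix $b$ and $a$, respectively. Both have derivative $1-\delta^{3/2}+O(\delta^2)\in(\frac12,1)$. They are thus contractions of $U$ with $F(U)\cup\tilde F(U)=U$.

For each $n$, the images of $U$ under the $n$-fold compositions of $F$ and $\tilde F$ cover $U$. Their lengths tend to zero as $n\to\infty$, and by (22) each contains a point of $S_1$. So $S_1$ is dense in $U$.

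The images of $U$ under powers of $H_2$ cover $[-7\ell/4,7\ell/4]$, so $S_1$ is dense there. By Lemma 3.4(iii), the atoms of $\mu_e$ are then dense in $[-3\ell/2,3\ell/2]$ for every side $e$, in either orientation.

On rods $2,3,4,6,8$ the two vectors $d_e$ are independent, so $N_v$ jumps at each atom. Since $\Lambda_vT_v$ is continuous, $x_v'''$ jumps as well.

*Proof of (b).* We have $\nu_i^+=(\gamma+O(\delta))\mu_j$ and $\nu_j^+=(\gamma+O(\delta))\mu_i$. The gaps of $K_i$ and $K_j$ that meet $[-\ell,\ell]$ have length $o(1)$ and cover $[-\ell,\ell]\setminus K$. Summing (19) over them and using (10),

$$|K|\ge2\ell\big(1-\tfrac32\gamma(f_i+f_j)\big)-o(1). \tag{23}$$

Since $\gamma=\frac15$ and $f_i+f_j\le\frac52$, this is at least $\ell/2-o(1)$.

On any open interval contained in $K_j$, equation (18) reduces to

$$(2+O(\delta))\,\mu_j+(\gamma+O(\delta))\,\mu_i=\rho_j\,ds. \tag{24}$$

Both terms on the left are nonnegative. So neither measure has an atom there, and $\mu_j\le(\frac12+o(1))\delta^2ds$.

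If $K$ contained an open interval, then (24) and $DG_i=0$ would show that $\nu_i^-$ has no atom in it. But $\nu_i^-$ includes the pullback of $\mu_{(7,6)}$, whose atoms are dense in $[-\ell,\ell]$. Thus $K$ is nowhere dense.

*Proof of (c).* Let $W$ be a component of the interior of $K_j\cap[-\ell,\ell]$. By (19) and the bound following (24), a gap of $K_i$ inside $W$ would have length at most $\frac34\gamma+o(1)$ times itself. So there is none, and $K\cap W$ is connected. By (b) it contains at most one point.

All but countably many points of $K$ therefore lie in the boundary of $K_j$. The contact set of rod 0 is $\sigma_j(K_j)$, and $\sigma_j'=1+o(1)$, so its boundary has measure at least $\ell/2-o(1)$. Each component of a compact subset of the line contains at most two of its boundary points. There are thus uncountably many components. ■

## 4 Further remarks

Infinitely many contact components require neither cycles in the cross-section nor a large number of rods.

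**Theorem 4.1.** *Let $\ell\ge1$ and consider three rods. There is a nonempty open set of clamping data for which (1) has a unique minimizer and its set of contact pairs has infinitely many components.*

PROOF: Use Example 1.2 with any $\gamma\in(0,\frac12)$. Let all $p_v$ equal one nonzero vector, and take $h_7=n_i$, $h_9=h_0=0$. Apply Lemma 3.2. The derivation of (23) is unchanged and gives $|K_i\cap K_j|>0$, since $3\gamma/(2+\gamma)<1$. Equation (24) also holds, and now remains true with $i$ and $j$ interchanged.

Suppose $K_i$ and $K_j$ have finitely many components. Then $K_i\cap K_j$ has a component $[a,b]$ with $a<b$. Each of the two sets either contains or misses a small interval $(b,b')$, and they do not both contain it.

If $K_j$ contained it, (24) would give $\mu_i(\{b\})=0$ and

$$DG_i\le\big(\tfrac12\gamma-1+o(1)\big)\delta^2ds\quad\text{on }[b,b').$$

This contradicts Lemma 3.4(ii). The same applies to $K_i$, so both sets miss $(b,b')$.

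If $K_i\cup K_j$ had points beyond $b$, there would be a first one, $b''$. Then $(b,b'')$ would be a gap of one of the sets carrying no force at all, contrary to (19). So there is no contact beyond $b$.

Put $y=g_i-g_j$. Then $y=y'=y''=0$ at $b$. By (18), $y'''-y'=k+O(\delta^{5/2})$ on $(b,s_1)$ for a constant $k$. With $r=s_1-b\ge\ell/2$, it follows that

$$y(s_1)=k(\sinh r-r)+O(\delta^{5/2}),\qquad y'(s_1)=k(\cosh r-1)+O(\delta^{5/2}). \tag{25}$$

On the other hand, minimizing (11) in $\tau$, and inserting (8) in $g_e'=d_e\cdot(T_v\circ\sigma_e-T_u)$, gives

$$g_e=\delta^2\big(\Gamma+(Rw)_e\big)+\delta^{9/4}(Rh)_e+O(\delta^{5/2}),\qquad g_e'=\delta^2\big(\Gamma'+(Rw')_e\big)+O(\delta^{5/2}).$$

At $s_1$ both $w$ and $w'$ are $O(\delta^{1/2})$. Hence $y'(s_1)=O(\delta^{5/2})$ and $y(s_1)=\delta^{9/4}+O(\delta^{5/2})$. By (25), the first forces $k=O(\delta^{5/2})$, which contradicts the second for small $\delta$. ■

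The setting of [13, Remark 1.5] is a single rod touching itself. Our example can be placed in that setting if a load is allowed away from the contacts.

**Corollary 4.2.** *There are clamping data for a single rod of suitable length, and a $C^\infty$ dead load $Q$, such that $\mathcal E(x)-\int Q\cdot x$ has a unique admissible minimizer. The load vanishes near all its contact points, and ten of its arcs have properties (a)–(c) of Theorem 3.1.*

PROOF: We first spread the ends of the ten rods apart. Let $\chi_0$ be smooth, zero for $|s|\le5\ell/2$ and positive elsewhere. Put $\chi=\varepsilon\chi_0^2$ and replace $x_v$ by $x_v+\chi q_v$.

For an edge, and a pair $(s,t)$ affected by this change, (11) gives $\varphi_{uv}\ge c_0(\delta^2+\tau^2)$ with a fixed $c_0>0$. The change in $\varphi_{uv}$ is at least

$$\tfrac12\chi(s)-O(1)|\chi(t)-\chi(s)|\ \ge\ \varepsilon\big(\tfrac12\chi_0(s)^2-O(1)(\chi_0(s)|\tau|+\tau^2)\big)\ \ge\ -O(1)\,\varepsilon\tau^2.$$

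For a small fixed $\varepsilon$, no new contact is therefore created.

As $\delta\to0$, the modified rods tend in $C^2$ to the curves $(1+\chi(s))q_v+s\hat z$, whose ends are separated and diverging. Join the top of each limit curve to the bottom of the next by fixed smooth arcs that spread further and make wide turns, without contact. For small $\delta$, a $C^2$-small change fits these arcs smoothly to the actual ends. Parametrize the resulting admissible rod by arclength. Its length is bounded independently of $\delta$.

Where there is no contact, (3) is an ordinary differential equation, so the original rods are smooth there. Extend the $\Lambda_v$ from the unmodified arcs to a function $\Lambda\ge\frac12$, smoothly across the junctions. Set $Q=x''''-(\Lambda x')'$ on the new and modified arcs, and $Q=0$ elsewhere. Then (2) holds with $Q$ added on the right. The computation (14) gives unique minimality for small $\delta$. ■

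**Remark 4.3.** For Example 1.1, Lemma 3.4(iii) and (18) show that the contact set is one interval, with an atom at each end and a bounded density between. Among the bundles of Lemma 3.2, three is thus the least number of rods for which Theorem 4.1 can hold. ■

**Remark 4.4.** Some regularity survives: for the minimizers of Lemma 3.2, the force has no singular continuous part. At a nonisolated point of $K_e$ where $G_e$ is continuous, Taylor's formula gives $G_e=0$. The remaining points of $K_e$ are countable. The nonatomic part of the derivative of a function of bounded variation vanishes on each level set [1, Proposition 3.92]. So (18), restricted to $K_e$, and (5) give

$$(2+O(\delta))\,M\le\big(\tfrac32+O(\delta)\big)M,$$

where $M$ is the largest mass among the singular continuous parts of the $\mu_e$. Hence $M=0$. The force is a density plus a countable sum of point forces, and Theorem 3.1 shows that this sum need not be finite on any subinterval of a contact arc. ■

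**Remark 4.5.** We have not shown that these phenomena occur for a single unloaded rod, such as a closed elastic knot. Nor do we know whether a singular continuous force can occur for homogeneous rods outside the regime of Lemma 3.2. ■
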